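\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\R}[1]{\mathrm{R}_{#1}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Rationality in Surprise Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A revision operator that minimizes maximum relative surprise cannot satisfy all the Katsuno--Mendelzon (KM) postulates. We determine how much surprise an agent must accept in order to keep them. For Hamming distance over $n$ atoms we construct a KM operator with the following guarantee: whenever surprise $a\ge 1$ is attainable, every selected model has surprise at most $(4G/\pi+o(1))\,n/\ln(n/a)$ as $n/a\to\infty$, where $G$ is Catalan's constant. This is optimal, constant included, and the best approximation ratio of a KM operator is $(4G/\pi+o(1))\,n/\ln n$. Thus rational revision can keep surprise at $o(n)$ whenever any revision can, which the Dalal and distance min-max operators fail to do. We then identify the property of the distance that makes this possible. For a class of $[0,1]$-valued metrics closed under padding with fresh atoms, KM revision can uniformly keep low surprise low if and only if the class is stable, in the sense of model theory.
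\end{abstract}

\section{Introduction}

In the standard account of belief revision, an agent ranks the possible states of affairs in light of its prior belief, and responds to new information by keeping the best ranked states compatible with it \cite{AGM,KM}. The ranking is fixed before the information arrives. This is the substance of the rationality postulates, and it is what makes the responses to different inputs cohere.

Haret \cite{Haret} proposed that the agent should instead minimize \emph{relative surprise}. Suppose that I expect every train on a line to run, and am told that at least ten were cancelled. Eleven cancellations are far from what I expected, but in view of the announcement they are hardly surprising. Relative surprise counts only the part of the distance between expectation and outcome that the new information leaves avoidable. When the prior belief allows several expectations, the \emph{surprise min-max operator} selects the outcomes whose greatest relative surprise is least. Its preferences depend on the input, and it violates three of the six KM postulates.

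An agent attracted by both ideas needs to know how deep this conflict goes. A counterexample to a postulate shows only that no ranking minimizes surprise exactly. Perhaps some ranking always comes within a factor of two, in which case there is little reason to abandon the postulates. Or perhaps every ranking is sometimes surprised on a constant fraction of the atoms, when a surprise of one was available. We show that neither is the case, and find the asymptotically exact trade-off.

\paragraph{Contributions.}
Let
\[
G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2},\qquad \kappa=\frac{4G}{\pi}=1.166\ldots
\]
For Hamming distance over $n$ atoms, consider the revision problems in which surprise at most $a$ is attainable, for an integer $a\ge1$. We prove that the least surprise a KM operator can guarantee on all of them is
\[
(\kappa+o(1))\,\frac{n}{\ln(n/a)}\qquad\text{as }n/a\to\infty .
\]
The best approximation ratio of a KM operator, which we call the \emph{price of rationality}, is $(\kappa+o(1))\,n/\ln n$. One operator attains the bound for all $a$ at once. It is invariant under renaming and flipping atoms, and agrees with the Dalal operator on complete priors. The familiar operators that aggregate distances cannot take its place, since they may incur surprise about $n/2$ when $2$ is attainable. The lower bound uses only postulates $\R1$, $\R3$ and $\R5$.

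For arbitrary metrics the conflict is more severe. We show that KM revision can uniformly keep low surprise low on every stable class of $[0,1]$-valued metrics, and that stability is also necessary if the class is closed under padding with fresh atoms.

\paragraph{Related work.}
The surprise measure and the failure of the postulates are due to Haret \cite{Haret}, building on the operators of Dalal \cite{Dalal} and of Haret and Woltran \cite{HW}. As noted there, surprise minimization is a form of minimax regret. That minimax regret depends on the menu is a classical objection \cite{Chernoff,Milnor}; see \cite{Stoye} for axiomatizations and \cite{AZ} for intransitive choices. The closest quantitative results we know come from robust optimization. The midpoint scenario approximates minimax regret within a factor $2$ under interval uncertainty \cite{KZ}, and the average of $k$ scenarios does so within a factor $k$ \cite{ABV}. In our setting these results concern priors that are conjunctions of literals or have few models. An arbitrary prior may have exponentially many.

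Our logarithm comes from the connection between triangular matrices and the Hilbert transform, which goes back to Kwapie\'n and Pe\l czy\'nski \cite{KP}. Srinivasan and Yehudayoff \cite{SY} use it to find the sharp discrepancy of the greater-than matrix with respect to complex vectors. We need a sharp estimate for Boolean vectors, and for this we adapt two ideas from analysis: the strip argument behind Davis's weak-type constant \cite{Davis}, and the conditioning argument of Gundy and Varopoulos \cite{GV}. Stability comes from model theory \cite{Shelah} and its metric counterpart \cite{KrM}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cycles} reduces the problem to the study of cycles of interpretations. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for Hamming distance. Section~\ref{sec:stable} treats general metrics, and Section~\ref{sec:conclusion} concludes.

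\section{Preliminaries}\label{sec:prelim}

\paragraph{Propositional logic.}
Formulas are built from a finite set $A$ of $n$ atoms. An \emph{interpretation} is a subset of $A$, and $[\phi]$ is the set of models of $\phi$. A formula is \emph{complete} if it has exactly one model. We write $\mu_{u,w}$ for a formula with models $u$ and $w$. The \emph{Hamming distance} is $\dH(v,w)=|v\triangle w|$. The indicator of a condition $C$ is $\ind{C}$.

\paragraph{Belief revision.}
A \emph{revision operator} $\circ$ maps a prior $\phi$ and an input $\mu$ to a formula $\phi\circ\mu$. It is a \emph{KM operator} if it satisfies:
\begin{description}
\item[($\R1$)] $\phi\circ\mu\models\mu$.
\item[($\R2$)] If $\phi\land\mu$ is consistent, then $\phi\circ\mu\equiv\phi\land\mu$.
\item[($\R3$)] If $\mu$ is consistent, then so is $\phi\circ\mu$.
\item[($\R4$)] If $\phi\equiv\phi'$ and $\mu\equiv\mu'$, then $\phi\circ\mu\equiv\phi'\circ\mu'$.
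\item[($\R5$)] $(\phi\circ\mu)\land\mu'\models\phi\circ(\mu\land\mu')$.
\item[($\R6$)] If $(\phi\circ\mu)\land\mu'$ is consistent, then $\phi\circ(\mu\land\mu')\models(\phi\circ\mu)\land\mu'$.
\end{description}
Suppose that each prior $\phi$ is assigned a ranking of the interpretations by natural numbers, which depends only on $[\phi]$ and gives rank $0$ exactly to the models of $\phi$. Then selecting the models of $\mu$ of least rank defines a KM operator \cite{KM}. The \emph{Dalal operator} arises from the rank $\min_{v\in[\phi]}\dH(v,w)$. The \emph{distance min-max operator} minimizes $\max_{v\in[\phi]}\dH(v,w)$ instead, and does not satisfy $\R2$.

An operator is \emph{symmetric} if $\sigma(\phi\circ\mu)\equiv\sigma(\phi)\circ\sigma(\mu)$ whenever $\sigma$ permutes the atoms or replaces some atoms by their negations. These are the Neutrality and Flipping postulates of \cite{Haret}, required here for all priors.

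\paragraph{Relative surprise.}
Let $d$ be a metric on interpretations, and let $\phi$ and $\mu$ be consistent, as they will be whenever we speak of surprise. The \emph{max-surprise}, or simply the \emph{surprise}, of $w\in[\mu]$ is
\[
S_\phi(w,\mu)=\max_{v\in[\phi]}\Big(d(v,w)-\min_{u\in[\mu]}d(v,u)\Big).
\]
For an operator $\circ$ satisfying $\R1$ and $\R3$, put
\[
\opt(\phi,\mu)=\min_{w\in[\mu]}S_\phi(w,\mu),\qquad
\sur_\circ(\phi,\mu)=\max_{w\in[\phi\circ\mu]}S_\phi(w,\mu).
\]
An operator is thus held responsible for every model it retains. The surprise min-max operator retains exactly the models attaining $\opt(\phi,\mu)$, with $d=\dH$.

For Hamming distance over $n$ atoms, the \emph{trade-off function} is
\[
T(n,a)=\min_{\circ}\ \max\{\sur_\circ(\phi,\mu)\mid \opt(\phi,\mu)\le a\},
\]
where $\circ$ ranges over KM operators. The \emph{price of rationality} $P(n)$ is the infimum of the $c\ge1$ for which some KM operator satisfies $\sur_\circ(\phi,\mu)\le c\cdot\opt(\phi,\mu)$ for all consistent $\phi$ and $\mu$.

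\section{Surprise Along Cycles}\label{sec:cycles}

We begin with inputs that have two models. For a fixed consistent prior $\phi$, the \emph{surprise of $w$ against $u$} is
\[
\rho(w,u)=S_\phi(w,\mu_{u,w})=\max\Big\{0,\ \max_{v\in[\phi]}\big(d(v,w)-d(v,u)\big)\Big\}.
\]

\begin{lemma}\label{lem:rho}
For any metric $d$ and any $u,w\in[\mu]$:
\begin{enumerate}
\item[(i)] $\rho(u,w)\le S_\phi(u,\mu)$;
\item[(ii)] $S_\phi(w,\mu)\le S_\phi(u,\mu)+\rho(w,u)$;
\item[(iii)] if $w\in[\phi]$, then $\rho(w,u)\le\rho(u,w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) holds because enlarging the input can only lower the minimum in the definition of $S_\phi$. Item (ii) follows from $d(v,w)\le d(v,u)+\rho(w,u)$ for $v\in[\phi]$. For (iii), the triangle inequality gives $\rho(w,u)\le d(w,u)$, and taking $v=w$ gives $\rho(u,w)\ge d(w,u)$.
\end{proof}

\noindent
Two-model inputs already rule out the usual operators. For an interpretation $w$, list the numbers $\dH(v,w)$, for $v\in[\phi]$, in nondecreasing order. Call an operator satisfying $\R1$ and $\R3$ \emph{distance-aggregating} if $[\phi\circ\mu_{u,w}]=\{w\}$ whenever the list of $w$ is strictly below that of $u$ in every position. This covers the Dalal and distance min-max operators, as well as aggregation by sum, leximin or leximax, however ties are broken.

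\begin{proposition}\label{prop:standard}
Let $d=\dH$ and $n\ge6$. There are $\phi$ and $\mu$ with $\opt(\phi,\mu)=2$ such that $\sur_\circ(\phi,\mu)\ge(n-5)/2$ for every distance-aggregating operator $\circ$.
\end{proposition}
\begin{proof}
Let $m=\lfloor(n-2)/4\rfloor$. Take disjoint sets of atoms $X$, $Y$ and $\{z\}$ with $|X|=2m+1$ and $|Y|=2m$, and put $w=X$ and $u=\{z\}$. The prior has a model $v_*$ consisting of $m$ atoms of $Y$ and, for $0\le t\le 2m$, a model $v_t$ consisting of $m+1$ atoms of $X$ and $t$ atoms of $Y$. Then
\begin{align*}
\dH(v_t,w)&=m+t, & \dH(v_*,w)&=3m+1,\\
\dH(v_t,u)&=m+t+2, & \dH(v_*,u)&=m+1.
\end{align*}
The list of $w$ is $m,\dots,3m+1$ and that of $u$ is $m+1,\dots,3m+2$, so revision by $\mu_{u,w}$ selects $w$. But $\rho(u,w)=2$ and $\rho(w,u)=2m\ge(n-5)/2$.
\end{proof}

\noindent
This failure could be repaired by ranking $u$ before $w$. The next one cannot be repaired by any ranking.

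\begin{table}[t]\centering
\begin{tabular}{rccc}
\toprule
$\dH$ & $356$ & $125$ & $134$\\\midrule
$12$ & $5$ & $1$ & $3$\\
$34$ & $3$ & $5$ & $1$\\
$56$ & $1$ & $3$ & $5$\\\bottomrule
\end{tabular}
\caption{Columns are models of $\phi$. Moving down one row, cyclically, lowers two distances by $2$ and raises the third by $4$.}
\label{tab:cycle}
\end{table}

\begin{example}\label{ex:cycle}
Name the atoms $1,\dots,6$, write interpretations as words, and let $[\phi]=\{356,125,134\}$. By Table~\ref{tab:cycle}, $\rho(12,34)=\rho(34,56)=\rho(56,12)=2$, while the three reverse values are $4$. Minimizing surprise means preferring $12$ to $34$, $34$ to $56$, and $56$ to $12$. Every ranking gets one of these choices wrong, and then incurs twice the optimal surprise.
\end{example}

\noindent
In general, a \emph{cycle} for $\phi$ is a sequence $w_0,w_1,\dots,w_L=w_0$, with $L\ge1$, for which the numbers
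\[
a_i=\rho(w_{i-1},w_i),\qquad b_i=\rho(w_i,w_{i-1})\qquad(1\le i\le L)
\]
satisfy $b_i>0$. We call the move from $w_{i-1}$ to $w_i$ \emph{step $i$}. Each step has a \emph{witness} $v_i\in[\phi]$ attaining $b_i$, so that
\begin{equation}\label{eq:step}
\begin{aligned}
d(v_i,w_i)-d(v_i,w_{i-1})&=b_i,\\
d(v,w_i)-d(v,w_{i-1})&\ge-a_i\quad\text{for all }v\in[\phi].
\end{aligned}
\end{equation}
Cycles with small $a_i$ and large $b_i$ force rational operators to be surprised.

\begin{lemma}\label{lem:obstruction}
Suppose that $\phi$ has a cycle with $a_i\le a$ and $b_i\ge b$ for all $i$. If $\circ$ satisfies $\R1$, $\R3$ and $\R5$, then there is an input $\mu$ with two models such that $\opt(\phi,\mu)\le a$ and $\sur_\circ(\phi,\mu)\ge b$.
\end{lemma}
\begin{proof}
Let $[\mu']=\{w_1,\dots,w_L\}$. By $\R1$ and $\R3$, some $w_i$ is a model of $\phi\circ\mu'$. By $\R5$, it is a model of $\phi\circ\mu$ for $\mu=\mu'\land\mu_{w_{i-1},w_i}$. Relative to $\mu$, the surprise of $w_i$ is $b_i$ and that of $w_{i-1}$ is $a_i$.
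\end{proof}

\noindent
Conversely, a bound on cycles yields an operator. A \emph{modulus} for $d$ is a nondecreasing function $h$ on $[0,\infty)$, with $0\le h(b)\le b$, such that every cycle for every prior satisfies
\begin{equation}\label{eq:modulus}
\sum_{i=1}^L h(b_i)\le\sum_{i=1}^L a_i .
\end{equation}
Given $h$ and a consistent prior $\phi$, say that $u$ is \emph{much less surprising} than $w$, written $u\lhd w$, if
\[
\rho(u,w)<h(\rho(w,u)).
\]
This relation is acyclic, since a closed $\lhd$-chain would be a cycle with $a_i<h(b_i)$ for all $i$. Give rank $0$ to the models of $\phi$. Give any other $w$ the rank $1+k$, where $k$ is the number of steps in a longest $\lhd$-chain ending in $w$. If $\phi$ is inconsistent, give every interpretation rank $1$. The operator $\circ^h$ selects the models of the input of least rank.

\begin{lemma}\label{lem:operator}
If $h$ is a modulus for $d$, then $\circ^h$ is a KM operator and, for all consistent $\phi$ and $\mu$,
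\[
h\big(\sur_{\circ^h}(\phi,\mu)-\opt(\phi,\mu)\big)\le\opt(\phi,\mu).
\]
\end{lemma}
\begin{proof}
The rankings have the form described in Section~\ref{sec:prelim}, so $\circ^h$ is a KM operator. If $w\in[\phi]$, then $h(\rho(w,u))\le\rho(w,u)\le\rho(u,w)$ for all $u$, by Lemma~\ref{lem:rho}(iii). Hence $u\lhd w$ implies that $w\notin[\phi]$, and therefore that $u$ has smaller rank than $w$.

Let $w\in[\phi\circ^h\mu]$, and let $u\in[\mu]$ attain $\opt(\phi,\mu)$. As $w$ has least rank in $[\mu]$, the relation $u\lhd w$ fails. By Lemma~\ref{lem:rho}(i) and (ii),
\[
h\big(S_\phi(w,\mu)-\opt(\phi,\mu)\big)\le h(\rho(w,u))\le\rho(u,w)\le\opt(\phi,\mu).\qedhere
\]
\end{proof}

\section{Bounding the Price from Above}\label{sec:upper}

In this section and the next, $d=\dH$. We will show that
\[
h_n(b)=\frac2\pi\, b\,e^{-\kappa n/b},\qquad h_n(0)=0,
\]
is a modulus. Picture a cycle being traversed in time. By \eqref{eq:step}, the distance from the witness $v_i$ jumps up at step $i$ and can fall only slowly. So $v_i$ separates the past from the future on many time scales at once. A single atom can contribute only a bounded amount to this separation, summed over all scales.

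To make this precise, let
\[
K(x)=\frac1{x(1+x^2)},\qquad
\Hil f(t)=\int_0^\infty\big(f(t+x)-f(t-x)\big)K(x)\,dx .
\]

\begin{lemma}\label{lem:hilbert}
If $f\colon\mathbb{R}\to\{0,1\}$ has period $\Lambda$ and finitely many jumps per period, then $\int_0^\Lambda|\Hil f(t)|\,dt\le\kappa\Lambda$.
\end{lemma}
\begin{proof}
We first construct a harmonic majorant of $|\mathrm{Im}\,z|$ on the strip $|\mathrm{Re}\,z|<1$. The function
\[
p(x+\ii y)=\frac12\,\mathrm{Re}\,\frac{1}{\cos(\pi(x+\ii y)/2)}
=\frac{\cos(\pi x/2)\cosh(\pi y/2)}{2\,|\cos(\pi(x+\ii y)/2)|^2}
\]
is positive and harmonic on the strip, is even in $x$ and in $y$, and decays exponentially in $|y|$. Shifting the contour to $x=0$ shows that $\int_{\mathbb R}p(x+\ii y)\,dy=1$. Put
\[
\Psi(x+\ii y)=\int_{\mathbb R}|\eta|\,p(x+\ii(y-\eta))\,d\eta
=\int_{\mathbb R}|y-\eta|\,p(x+\ii\eta)\,d\eta .
\]
The first expression shows that $\Psi$ is harmonic. The second shows that it is convex in $y$ and, by Jensen's inequality, that $\Psi(x+\ii y)\ge|y|$. Being harmonic and convex in $y$, it is concave in $x$. It is also even in $x$, so for $-1<x<1$,
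\begin{equation}\label{eq:catalan}
\Psi(x)\le\Psi(0)=\int_0^\infty\frac{\eta\,d\eta}{\cosh(\pi\eta/2)}=\frac{8G}{\pi^2}.
\end{equation}

Next, let $g$ be a real trigonometric polynomial of period $\Lambda$ with $\max|g|<1$. Write $g=\mathrm{Re}\,F$ on the real line, where $F(z)=\sum_{\xi\ge0}c_\xi e^{\ii\xi z}$ is a finite sum of period $\Lambda$, and let $V=\mathrm{Im}\,F$. Since $\int_0^\infty\sin(\xi x)K(x)\,dx=\frac\pi2(1-e^{-\xi})$ for $\xi\ge0$, we have $\Hil F(t)=\ii\pi(F(t)-F(t+\ii))$, and hence
\begin{equation}\label{eq:conj}
|\Hil g(t)|=\pi\,|V(t)-V(t+\ii)|.
\end{equation}
On the closed upper half-plane $F$ is bounded and $|\mathrm{Re}\,F|\le\max|g|<1$. For each real $s$, the function $z\mapsto\Psi\big(F(z)-\ii V(s+\ii/2)\big)$ is therefore bounded and harmonic there. Let $\Pi(x)=2/(\pi(1+4x^2))$ be the Poisson kernel at height $1/2$. The Poisson formula at $s+\ii/2$, with \eqref{eq:catalan}, gives
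\begin{equation}\label{eq:poisson}
\int_{\mathbb R}\Pi(x)\,|V(s+x)-V(s+\ii/2)|\,dx
\le\Psi\big(\mathrm{Re}\,F(s+\ii/2)\big)\le\frac{8G}{\pi^2}.
\end{equation}
The Poisson formula also gives $V(t+\ii)=\int\Pi(x)V(t-x+\ii/2)\,dx$, so
\[
|V(t)-V(t+\ii)|\le\int_{\mathbb R}\Pi(x)\,|V(t)-V(t-x+\ii/2)|\,dx .
\]
Integrate over a period, substitute $s=t-x$, and apply \eqref{eq:conj} and \eqref{eq:poisson}. The result is $\int_0^\Lambda|\Hil g|\le(8G/\pi)\Lambda=2\kappa\Lambda$. By scaling, this also holds when $\max|g|\le1$.

Finally, take $g=2f-1$. Since $\int_0^\Lambda|g(t+x)-g(t-x)|\,dt=O(x)$ and $xK(x)$ is integrable, $\Hil g$ is defined almost everywhere and is integrable over a period. By Fubini's theorem, $\Hil$ maps the Fej\'er means of $g$ to those of $\Hil g$. The former are trigonometric polynomials bounded by $1$, and the latter converge in $L^1$ to $\Hil g=2\Hil f$. The claim follows.
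\end{proof}

\noindent
We now apply Lemma~\ref{lem:hilbert} to the truth value of each atom along a cycle. We are free to choose how much time each step takes, and this lets us treat steps of very different sizes together.

\begin{lemma}\label{lem:cycle}
The function $h_n$ is a modulus for Hamming distance over $n$ atoms.
\end{lemma}
\begin{proof}
Clearly $h_n$ is nondecreasing and $0\le h_n(b)\le b$. Take a cycle with witnesses $v_i$, and extend its data periodically to all $i\in\mathbb Z$. Partition the real line into consecutive intervals $I_i$ with midpoints $c_i$ and lengths
\[
\ell_i=2e^{-\kappa n/b_i},
\]
and let $\Lambda=\ell_1+\dots+\ell_L$. Put $w(t)=w_i$ for $c_i\le t<c_{i+1}$, so that step $i$ occurs at time $c_i$. For $t\in I_i\setminus\{c_i\}$, let
\[
\Phi(t)=\int_0^\infty\Big(\dH\big(v_i,w(t+x)\big)-\dH\big(v_i,w(t-x)\big)\Big)K(x)\,dx .
\]
This function has period $\Lambda$. We estimate its integral in two ways.

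For an atom $p$, let $f_p(t)=\ind{p\in w(t)}$. The contribution of $p$ to $\dH(v_i,w(\cdot))$ is either $f_p$ or $1-f_p$. Thus $|\Phi|\le\sum_{p\in A}|\Hil f_p|$, and Lemma~\ref{lem:hilbert} gives
\begin{equation}\label{eq:above}
\int_0^\Lambda\Phi(t)\,dt\le\kappa n\Lambda .
\end{equation}

For the other estimate, sum \eqref{eq:step} over the steps between times $t-x$ and $t+x$. For $t\in I_i$ and almost all $x>0$, the difference of distances in $\Phi(t)$ is at least
\[
b_i\ind{|t-c_i|<x}-\sum_{j\in\mathbb Z}a_j\ind{|t-c_j|<x}.
\]
Writing $Q(s)=\int_{|s|}^\infty K(x)\,dx=\frac12\ln(1+s^{-2})$, we obtain
\[
\Phi(t)\ge b_iQ(t-c_i)-\sum_{j\in\mathbb Z}a_jQ(t-c_j).
\]
We have $\int_{\mathbb R}Q=2\int_0^\infty xK(x)\,dx=\pi$, so the sum over $j$ integrates to $\pi(a_1+\dots+a_L)$ over a period. Also $Q(s)\ge\ln(1/|s|)$, so
\[
b_i\int_{I_i}Q(t-c_i)\,dt\ge b_i\ell_i\Big(1+\ln\frac2{\ell_i}\Big)=b_i\ell_i+\kappa n\ell_i .
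\]
Summing over one period yields
\[
\int_0^\Lambda\Phi(t)\,dt\ge\sum_{i=1}^Lb_i\ell_i+\kappa n\Lambda-\pi\sum_{i=1}^La_i .
\]
By \eqref{eq:above}, $\sum_i b_i\ell_i\le\pi\sum_i a_i$. As $b_i\ell_i=\pi h_n(b_i)$, this is \eqref{eq:modulus}.
\end{proof}

\noindent
Write $\circ^\star$ for the operator $\circ^{h_n}$.

\begin{theorem}\label{th:upper}
For Hamming distance over $n$ atoms, $\circ^\star$ is a symmetric KM operator that agrees with the Dalal operator on complete priors. For all consistent $\phi$ and $\mu$,
\begin{equation}\label{eq:guarantee}
h_n\big(\sur_{\circ^\star}(\phi,\mu)-\opt(\phi,\mu)\big)\le\opt(\phi,\mu).
\end{equation}
In particular, uniformly in $\phi$ and $\mu$:
\begin{enumerate}
\item[(i)] if $\opt(\phi,\mu)\le a$, where $a\ge1$, then $\sur_{\circ^\star}(\phi,\mu)\le(\kappa+o(1))\,n/\ln(n/a)$ as $n/a\to\infty$;
\item[(ii)] $\sur_{\circ^\star}(\phi,\mu)\le(\kappa+o(1))\,\frac{n}{\ln n}\cdot\opt(\phi,\mu)$ as $n\to\infty$.
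\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:operator} and~\ref{lem:cycle} give the KM postulates and \eqref{eq:guarantee}. Renamings and flips preserve Hamming distance, and hence the construction of the ranks, so $\circ^\star$ is symmetric. If $[\phi]=\{v\}$, then $u\lhd w$ holds exactly when $\dH(v,u)<\dH(v,w)$. The ranks then order interpretations by distance from $v$, as the Dalal operator does.

Let $x=\sur_{\circ^\star}(\phi,\mu)-\opt(\phi,\mu)$. Both bounds are immediate if $x=0$, so suppose that $x>0$. For (i), put $z=\kappa n/x$. Then \eqref{eq:guarantee} gives $ze^z\ge(2\kappa/\pi)(n/a)$, whence $z\ge(1-o(1))\ln(n/a)$. Since $a=o(n/\ln(n/a))$, the bound follows.

For (ii), note that $\opt(\phi,\mu)$ is an integer, and is positive by \eqref{eq:guarantee}. So $r=x/\opt(\phi,\mu)$ satisfies $r\le x$, and \eqref{eq:guarantee} gives $2r/\pi\le e^{\kappa n/x}\le e^{\kappa n/r}$. Thus $r\ln(2r/\pi)\le\kappa n$, and $1+r\le(\kappa+o(1))\,n/\ln n$.
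\end{proof}

\begin{example}
Take the instance of Proposition~\ref{prop:standard} with $n=102$. The Dalal and distance min-max operators select $w$, with surprise $50$. Since $\rho(u,w)=2<h_{102}(50)\approx2.9$, the operator $\circ^\star$ selects $u$, with surprise $2$. In Example~\ref{ex:cycle} we have $h_6(4)<2$, so none of the three cyclic preferences is strong enough to enter $\lhd$.
\end{example}

\section{Bounding the Price from Below}\label{sec:lower}

By Lemma~\ref{lem:obstruction}, it suffices to build a long version of Example~\ref{ex:cycle} from few atoms. For $i,j\in\{0,\dots,q-1\}$, consider the \emph{sawtooth}
\begin{equation}\label{eq:saw}
q\,\ind{i\ge j}-i .
\end{equation}
On passing from $i-1$ to $i$, modulo $q$, it rises by $q-1$ if $j=i$ and falls by $1$ otherwise. We want it to equal $\dH(v_j,w_i)$ up to an additive constant. The term $-i$ takes only $q-1$ atoms, so the work lies in the first term.

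Index rows by $j$ and columns by $i$, starting at $0$. Let $\Gamma_q$ be the $q\times q$ matrix with entries $2\cdot\ind{i\ge j}-1$, and $\Sigma_q$ the one with entries $\sgn(i-j)$. Write $\mathrm{I}_q$ and $\mathrm{J}_q$ for the identity and all-ones matrices. Call a matrix \emph{atomic} if it equals $xy^{\top}$ for vectors $x,y$ with entries $\pm1$. The \emph{cost} of a matrix is the least number of atomic matrices that sum to it, or $\infty$ if there is no such sum.

Cost is subadditive, and is submultiplicative under the Kronecker product $\otimes$. We use three further facts. First, $\cost(\mathrm{J}_k)=1$. Second, $\cost(k\mathrm{I}_k)\le k$ when $k$ is a power of two, as is seen by summing $xx^\top$ over the columns $x$ of a Hadamard matrix. Third, a matrix whose only nonzero entry is $\pm4$ has cost at most $4$, because twice a standard basis vector is a sum of two $\pm1$ vectors. In particular, $\cost(m\Gamma_m)\le m^3$ when $4$ divides $m$.

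\begin{lemma}\label{lem:seed}
For every integer $B\ge2$ there is a positive multiple $D$ of $4$ such that $\cost(D\Sigma_B)\le D(\ln B+5)/\kappa$.
\end{lemma}
\begin{proof}
The atomic $B\times B$ matrices span all real ones and are closed under negation. Let $\|\cdot\|$ be the norm whose unit ball is their convex hull. This ball contains $xy^\top$ for all $x,y\in[-1,1]^B$. Computing $\|\Sigma_B\|$ is a linear program with rational data, so $\Sigma_B$ is a nonnegative rational combination of atomic matrices with total weight $\|\Sigma_B\|$. After clearing denominators, it suffices to prove that $\kappa\|\Sigma_B\|\le\ln B+5$.

Consider the triangle wave
\[
\tau(s)=\frac1{2\pi}\int_0^{2\pi}\sgn(\cos\theta)\,\sgn(\sin(\theta+s))\,d\theta
=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)s)}{(2k+1)^2},
\]
which equals $2s/\pi$ for $|s|\le\pi/2$. Let $M(\xi)$ have entries $\tau(\xi(i-j))$. It is the average over $\theta$ of the matrices with entries $\sgn(\cos(\theta+\xi j))\sgn(\sin(\theta+\xi i))$, so $\|M(\xi)\|\le1$. The integrals $\int_0^R\sin(s)\,ds/s$ are uniformly bounded and tend to $\pi/2$. We may therefore integrate the series term by term, and obtain the improper integral
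\[
\int_0^\infty M(\xi)\,\frac{d\xi}{\xi}=\frac8{\pi^2}\cdot G\cdot\frac\pi2\cdot\Sigma_B=\kappa\Sigma_B .
\]

We split it into three parts. The part over $(0,1/B)$ has entries $\frac2\pi(i/B-j/B)$, and so has norm at most $4/\pi$. The part over $(1/B,2\pi)$ has norm at most $\ln(2\pi B)$. On each interval $(2\pi k,2\pi(k+1))$, for $k\ge1$, the function $M$ integrates to zero. There we may replace $1/\xi$ by $1/\xi-1/(2\pi(k+1))$, so this interval contributes norm at most $1/k-1/(k+1)$. Altogether,
\[
\kappa\|\Sigma_B\|\le4/\pi+\ln(2\pi B)+1\le\ln B+5.\qedhere
\]
\end{proof}

\noindent
Lemma~\ref{lem:seed} has the right constant, but its multiplier $D$ may be far larger than the dimension $B$. The sawtooth needs the multiplier to equal the dimension. We achieve this by comparing numbers digit by digit in base $B$.

\begin{lemma}\label{lem:digits}
For every $\epsilon>0$ and every sufficiently large integer $N$, there is an integer $q\ge(\kappa-\epsilon)N/\ln N$ such that $\cost(q\Gamma_q)+q\le N$.
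\end{lemma}
\begin{proof}
Fix $\delta>0$, a power of two $B\ge2$ with $5/\ln B\le\delta$, and $D$ as in Lemma~\ref{lem:seed}. Let $m_0=D\lceil1/\delta\rceil$. Call $q$ \emph{admissible} if $q=B^rm$, where $r\ge0$ and $m$ is a multiple of $D$ with $m_0\le m\le Bm_0$. Consecutive admissible numbers have ratio at most $1+\delta$.

Iterating the identity $\Gamma_{Bk}=\Sigma_B\otimes \mathrm{J}_k+\mathrm{I}_B\otimes\Gamma_k$ gives, for admissible $q$,
\[
q\Gamma_q=\sum_{l=0}^{r-1}\frac{q}{B^lD}\,(B^l\mathrm{I}_{B^l})\otimes(D\Sigma_B)\otimes \mathrm{J}_{q/B^{l+1}}
\;+\;(B^r\mathrm{I}_{B^r})\otimes(m\Gamma_m).
\]
The coefficients $q/(B^lD)$ are integers. So each of the first $r$ terms costs at most $q(\ln B+5)/\kappa$, and the last costs at most $B^rm^3=qm^2$. As $r\ln B\le\ln q$, and $m$ is bounded in terms of $\delta$, all large admissible $q$ satisfy
\[
\cost(q\Gamma_q)+q\le(1+2\delta)\,\frac{q\ln q}{\kappa}.
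\]
Take the largest admissible $q$ not exceeding $\kappa N/((1+2\delta)\ln N)$. For large $N$ we have $q\le N$, so the right-hand side is at most $N$. Moreover, $q\ge\kappa N/((1+\delta)(1+2\delta)\ln N)$. It remains to choose $\delta$ small enough.
\end{proof}

\begin{theorem}\label{th:lower}
For every $\epsilon>0$ there is $N_0$ such that the following holds for Hamming distance and all integers $a\ge1$ and $n\ge N_0a$. There is a prior $\phi$ over $n$ atoms such that, for every operator $\circ$ satisfying $\R1$, $\R3$ and $\R5$, some input $\mu$ with two models has
\[
\opt(\phi,\mu)\le a\qquad\text{and}\qquad\sur_\circ(\phi,\mu)\ge(\kappa-\epsilon)\frac{n}{\ln(n/a)}.
\]
\end{theorem}
\begin{proof}
We may assume that $\epsilon<1$. Apply Lemma~\ref{lem:digits} with $\epsilon/2$ and $N=\lfloor n/a\rfloor$, and write $q\Gamma_q=\sum_{k=1}^cx^k(y^k)^\top$ with $c+q\le N$. We define interpretations $v_j$ and $w_i$, for $0\le i,j<q$. Take atoms $p_1,\dots,p_c$, put $p_k$ in $v_j$ iff $x^k_j=-1$, and put $p_k$ in $w_i$ iff $y^k_i=1$. Then $v_j$ and $w_i$ disagree on $p_k$ exactly when $x^k_jy^k_i=1$. Take $q-1$ further atoms, false in every $v_j$, and make $q-1-i$ of them true in $w_i$. Now
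\[
\dH(v_j,w_i)=\frac{c+q(\Gamma_q)_{ji}}2+q-1-i,
\]
which is the sawtooth \eqref{eq:saw} plus a constant.

Replace each atom by $a$ copies. This multiplies all distances by $a$ and uses at most $n$ atoms. Make any unused atoms false throughout. For $[\phi]=\{v_0,\dots,v_{q-1}\}$, the sequence $w_0,\dots,w_{q-1},w_0$ is a cycle with $a_i=a$ and $b_i=a(q-1)$. When $n/a$ is large enough, $a(q-1)\ge(\kappa-\epsilon)n/\ln(n/a)$. Lemma~\ref{lem:obstruction} completes the proof.
\end{proof}

\noindent
The two bounds match, which gives our main result.

\begin{theorem}\label{th:price}
For Hamming distance over $n$ atoms and integers $a\ge1$,
\[
T(n,a)=\Big(\frac{4G}\pi+o(1)\Big)\frac{n}{\ln(n/a)}\quad\text{as }n/a\to\infty,
\]
and
\[
P(n)=\Big(\frac{4G}\pi+o(1)\Big)\frac n{\ln n}\quad\text{as }n\to\infty .
\]
Both formulas remain true if the operators are required to satisfy only $\R1$, $\R3$ and $\R5$. They also remain true for symmetric KM operators that agree with the Dalal operator on complete priors.
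\end{theorem}
\begin{proof}
The upper bounds are given by Theorem~\ref{th:upper}. The lower bounds are given by Theorem~\ref{th:lower}, with $a=1$ in the case of $P(n)$.
\end{proof}

\noindent
Of the three postulates that surprise minimization violates, $\R5$ alone thus accounts for the whole price. Adding $\R2$ and $\R6$ does not change the leading term.

\section{Characterizing the Distances that Allow Low Surprise}\label{sec:stable}

If Hamming distance is divided by $n$, Theorem~\ref{th:upper} becomes independent of the language: when surprise $\epsilon$ is attainable, a rational agent can guarantee $O(1/\ln(1/\epsilon))$. We now ask which distances admit any guarantee that tends to zero with $\epsilon$.

Let $\D$ be a class of metrics with values in $[0,1]$, each defined on the interpretations of some finite set of atoms. A family $(\circ_d)_{d\in\D}$ of operators \emph{preserves low surprise} if for every $\theta>0$ there is $\delta>0$ such that, for all $d\in\D$ and all consistent $\phi$ and $\mu$,
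\[
\opt(\phi,\mu)\le\delta\quad\text{implies}\quad\sur_{\circ_d}(\phi,\mu)\le\theta,
\]
with surprise measured by $d$.

A \emph{$\theta$-ladder of length $L$} for $d$ consists of interpretations $v_1,\dots,v_L$ and $w_0,\dots,w_L$ such that
\[
d(v_j,w_k)-d(v_j,w_i)\ge\theta\qquad\text{whenever }i<j\le k .
\]
The class $\D$ is \emph{stable} if, for every $\theta>0$, the lengths of the $\theta$-ladders for its members are bounded. This is the absence of the order property \cite{Shelah,KrM}, a condition that makes no reference to revision.

\begin{lemma}\label{lem:stable}
If $\D$ is stable, then its members have a common modulus $h$ with $h(b)>0$ for all $b>0$.
\end{lemma}
\begin{proof}
For $r\ge1$ let $\theta_r=2^{-r}$. Choose positive integers $L_1\le L_2\le\cdots$ such that no member of $\D$ has a $(\theta_r/2)$-ladder of length $L_r$. Put
\[
h(b)=\frac{\theta_r^2}{2L_r}\qquad\text{for }\theta_r<b\le2\theta_r,
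\]
with $h(0)=0$ and $h(b)=h(1)$ for $b>1$. Then $h$ is nondecreasing and $h(b)\le b$.

Take a cycle, extended periodically. Say that step $i$ has \emph{scale $r$} if $\theta_r<b_i\le2\theta_r$, and let $N_r$ be the number of such steps in one period. Consider any steps $t_1<\dots<t_{L_r}$ of scale $r$. We claim that
\begin{equation}\label{eq:stretch}
\sum_{t=t_1}^{t_{L_r}}a_t>\theta_r/2 .
\end{equation}
Otherwise, put $v'_j=v_{t_j}$, $w'_j=w_{t_j}$ and $w'_0=w_{t_1-1}$. For $i<j\le k$, the walk from $w'_i$ to $w'_k$ uses only steps from $t_1$ to $t_{L_r}$, and includes step $t_j$. By \eqref{eq:step}, it raises the distance from $v'_j$ by at least $\theta_r-\theta_r/2$. This is a ladder of the excluded kind.

Going around the cycle $L_r$ times, we meet $N_rL_r$ steps of scale $r$. Split them into $N_r$ consecutive groups and apply \eqref{eq:stretch} to each. This gives $N_r\theta_r/2\le L_r\sum_ia_i$, where $i$ ranges over one period. Therefore
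\[
\sum_ih(b_i)=\sum_{r\ge1}\frac{N_r\theta_r^2}{2L_r}\le\sum_{r\ge1}\theta_r\sum_ia_i=\sum_ia_i.\qedhere
\]
\end{proof}

\noindent
For the converse, a ladder supplies the jumps of the sawtooth, and fresh atoms supply its slope. If $d$ is defined over the atoms $A$, and $X$ is a nonempty finite set of fresh atoms, the \emph{padding} of $d$ by $X$ is the metric
\[
d^X(v,w)=\frac12\,d(v\cap A,w\cap A)+\frac{|(v\triangle w)\cap X|}{2|X|}.
\]
The class $\D$ is \emph{closed under padding} if it contains every padding of each of its members.

\begin{theorem}\label{th:stable}
For a class $\D$ of $[0,1]$-valued metrics that is closed under padding, the following are equivalent:
\begin{enumerate}
\item[(i)] $\D$ is stable;
\item[(ii)] some family of KM operators preserves low surprise;
\item[(iii)] some family of operators satisfying $\R1$, $\R3$ and $\R5$ preserves low surprise.
\end{enumerate}
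The implication from (i) to (ii) does not require closure under padding.
\end{theorem}
\begin{proof}
Assume (i), take $h$ from Lemma~\ref{lem:stable}, and use $\circ^h$ for each $d\in\D$. Given $\theta>0$, let $\delta=h(\theta/2)/2\le\theta/4$. If the optimal surprise is at most $\delta$, then by Lemma~\ref{lem:operator} the operator exceeds it by less than $\theta/2$. This proves (ii), which implies (iii).

Suppose now that (i) fails, so that there are arbitrarily long $\theta$-ladders for some $\theta\in(0,1]$. Fix an integer $q>4/\theta$. Given a ladder for $d\in\D$, color each pair $s<t$ of positive indices by
\[
\big(\lfloor q\,d(v_t,w_s)\rfloor,\ \lfloor q\,d(v_s,w_t)\rfloor\big).
\]
There are at most $(q+1)^2$ colors. By Ramsey's theorem, a long enough ladder has indices $s_0<t_0<\dots<s_{q-1}<t_{q-1}$ all of whose pairs have one color $(\alpha,\beta)$. Put $\gamma=\beta-\alpha$. Then
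\[
\lfloor q\,d(v_{s_j},w_{t_i})\rfloor=\alpha+\gamma\,\ind{i\ge j}.
\]
We have $\gamma\le q$, and the ladder inequality for $t_0<s_1<t_1$ gives $\gamma>q\theta-1$.

Pad $d$ by a set $X$ of $q$ atoms. Let $v'_j=v_{s_j}$, and let $w'_i$ consist of $w_{t_i}$ and $\lfloor\gamma(q-i)/q\rfloor$ atoms of $X$. Then $2q\,d^X(v'_j,w'_i)$ differs by less than $1$ from
\[
\alpha+\gamma+\frac\gamma q\big(q\,\ind{i\ge j}-i\big),
\]
which is a scaled and shifted sawtooth. For the prior with models $v'_0,\dots,v'_{q-1}$, the sequence $w'_0,\dots,w'_{q-1},w'_0$ is therefore a cycle with
\[
a_i\le\frac{\gamma/q+2}{2q}\le\frac3{2q},\qquad
b_i\ge\frac{\gamma-\gamma/q-2}{2q}\ge\frac\theta2-\frac2q>0 .
\]
Since $d^X\in\D$ and $q$ can be arbitrarily large, Lemma~\ref{lem:obstruction} shows that (iii) fails.
\end{proof}

\begin{example}
Weighted Hamming distances, with positive weights summing to $1$, form a class closed under padding. Weighting the atoms in \eqref{eq:above} shows that they all have the modulus $h_1$. So they admit KM operators that preserve low surprise, and the class is stable.

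The class of all $[0,1]$-valued metrics is also closed under padding, but it is not stable. To see this, take distinct interpretations $v_1,\dots,v_L,w_0,\dots,w_L$. Put $v_j$ and $w_i$ at distance $1$ when $i\ge j$, and all other pairs of distinct interpretations at distance $1/2$. This is a metric with a $(1/2)$-ladder of length $L$. The triangle inequality alone therefore gives a rational agent no vanishing guarantee.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For Hamming distance, the KM postulates cost a surprise minimizer a worst-case factor of $(4G/\pi+o(1))\,n/\ln n$. Dependence on context is thus essential to any constant-factor approximation of minimal surprise. A weaker aim is compatible with all the postulates: one symmetric operator keeps surprise negligible relative to the number of atoms whenever that can be done at all. Among classes of $[0,1]$-valued metrics closed under padding, KM revision can meet this weaker aim exactly for the stable ones.

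Our operator is defined through longest chains in a graph on $2^n$ interpretations, and we have not shown that its guarantee can be attained by a ranking that is easier to compute. We also leave open the price of $\R6$ in the absence of $\R5$, and the price in expectation when the agent may draw its ranking at random.

\end{document}
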